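\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\rhot}{\rho_{\mathrm{tot}}}
\newcommand{\mue}{\mu_\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof for $D$-ary Bounded-Length Huffman Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Package-Merge algorithm finds optimal binary prefix codes under a
limit on codeword length.  Baer showed that, after the usual padding
with dummy inputs, it also finds optimal $D$-ary codes with lengths in
any feasible range $[l_{\min},l_{\max}]$, for any convex increasing
penalty.  His proof combines a solution of the Coin Collector's
problem, a tightness argument for the Kraft inequality, a subset-sum
lemma, and an exchange argument.  In this paper the same theorem is
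derived from two facts about the sorted lists that the algorithm
builds.  A one-paragraph induction shows that no code costs less than
the output, and a single comparison of weights shows that the output is
a code.  Ties and zero probabilities need no separate treatment in this
proof.  The same induction then yields Baer's further claims: the code
has least height among optimal codes and, given sorted probabilities
and unit-cost arithmetic and penalty evaluation, it can be computed in
$O(n(l_{\max}-l_{\min}))$ time and $O(n)$ space for $n$ inputs.
\end{abstract}

\section{Introduction}
\label{intro}

Consider a source with $n$ symbols whose probabilities, or more
generally weights, are $p_1\ge p_2\ge\cdots\ge p_n\ge0$.  We wish to
give symbol $i$ a word of $l_i$ letters from an alphabet of size
$D\ge2$, with no word a prefix of another.  Such a code exists exactly
when the length vector $\bl=(l_1,\ldots,l_n)$ obeys the Kraft
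inequality~\cite{McMi},
\[
\kappa(\bl)\triangleq\sum_{i=1}^n D^{-l_i}\le1,
\]
so it is enough to choose the lengths.

Huffman's algorithm~\cite{Huff} minimizes the mean length when the
lengths are otherwise free.  Table-driven decoders, however, favor a
narrow range of lengths, and queueing applications charge more than
linearly for long words.  The \emph{bounded-length} problem of
Baer~\cite{Baer07} covers both situations.  Writing $a=l_{\min}$ and
$b=l_{\max}$ for the two integer bounds, it reads
\[
\begin{array}{ll}
\mbox{Given} & p_1\ge\cdots\ge p_n\ge0,\quad D\ge2,\quad 0\le a<b,\\
 & \varphi \mbox{ convex and nondecreasing on } \mathbb{R}_+\\
\mbox{Minimize} & \sum_i p_i\,\varphi(l_i-a)\\
\mbox{subject to} & \kappa(\bl)\le1,\quad l_i\in\{a,\ldots,b\}.
\end{array}
\]
A vector meeting the constraints is \emph{feasible}, and its
\emph{height} is $\max_i l_i$.  We assume $n\le D^b$, since otherwise
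no vector is feasible.

The main theorem of \cite{Baer07} (Theorem~2 there) states that the
Package-Merge algorithm solves this problem once dummy inputs have been
added.  We give a short, self-contained proof.  Section~\ref{prelim}
reviews earlier proofs, describes the algorithm, and establishes the
one lemma that is needed.  Section~\ref{general} proves the theorem,
and then the claims of \cite{Baer07} about height, time, and space.
Section~\ref{fringe} recovers the application to codes of limited
fringe.

\section{Preliminaries}
\label{prelim}

The algorithm and the reduction to the Coin Collector's problem are due
to Larmore and Hirschberg~\cite{LaHi}, who treated binary codes and
mean length.  Baer extended them to convex penalties in \cite{Baer06}
and to the present problem in \cite{Baer07}.  His proof, given in full
in \cite{BaerFull}, has four parts:
\begin{enumerate}
\item Package-Merge finds a lightest set of coins of a prescribed total
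width, by an induction with several cases;
\item Optimal codes meet the Kraft inequality with equality, and so
have the prescribed width;
\item A set of coins whose width leaves a remainder modulo a power of
$D$ has a subset whose width is that remainder;
\item A set that is not a code can be improved by an exchange, after
which part~3 restores the width.
\end{enumerate}
Further arguments there show that the lengths are sorted and deal with
ties and with dummies of weight zero.

Other routes are known for mean length.  Golin and Zhang~\cite{GoZh}
obtain the same time and space bounds for length-limited $D$-ary codes
by a different algorithm.  They use a Monge dynamic program, matrix
searching, and a lemma that optimal solutions of the program describe
trees.  For binary codes, Seddighin and Seddighin use a knapsack
formulation with an inequality constraint, and rearrange the coins of
each symbol to turn a solution into a code~\cite{SeSe1}.  In
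\cite{SeSe2} they reprove the identity, going back to \cite{LaHi}, that
prefix sums of the Package-Merge lists are the optimal costs for exact
widths.  Lemma~\ref{bound} below is a $D$-ary, one-sided form of that
identity, and we claim no more novelty for it than that.

\textit{The key idea:} We never ask what an arbitrary optimal code or
optimal set of coins looks like.  The output is compared with every set
of \emph{at least} the prescribed width, which takes the place of parts
1 and~2.  That the output is a code is read directly from the order of
the lists, which takes the place of parts 3 and~4.  In particular, the
general Coin Collector's theorem (Theorem~1 of \cite{Baer07}) is
neither used nor reproved.

We first recall why the input may be padded.  If $n\le D^a$, giving
every word length $a$ is optimal.  If $D^a<n\le D$, giving every word
length $1$ is optimal.  Otherwise append $r$ dummy inputs of weight
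zero, where $0\le r\le D-2$ and $n+r\equiv1\pmod{D-1}$; this less than
doubles $n$.  For a feasible vector of height $h$ on the original
inputs, $D^h(1-\kappa(\bl))$ is a nonnegative integer congruent to
$1-n\equiv r$ modulo $D-1$.  It is therefore at least $r$, so there is
room for $r$ more words of length~$h$.  Conversely, deleting dummies
keeps a vector feasible.  Padding thus preserves feasibility, the
optimal penalty, and the least height of an optimal vector.  From now
on $n$ counts the dummies too, and
\begin{equation}
D^a\le n\le D^b,\qquad n\equiv1\pmod{D-1}.
\label{padded}
\end{equation}
Set
\[
m\triangleq\frac{n-D^a}{D-1},\qquad \rhot\triangleq mD^{-a},
\]
and note that $m$ is a nonnegative integer.  We use the nodeset
notation of \cite{Larm,LaHi,Baer07}.

\begin{definition}
Let $I=\{1,\ldots,n\}\times\{a+1,\ldots,b\}$.  An element $(i,l)$ of
$I$ is a \emph{node} of \emph{level} $l$; larger levels are called
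\emph{deeper}.  Its \emph{width} and \emph{weight} are
\[
\rho(i,l)=D^{-l},\quad
\mu(i,l)=p_i\bigl(\varphi(l-a)-\varphi(l-a-1)\bigr).
\]
The width and weight of a set of nodes are the sums over its members.
The \emph{nodeset} of a vector $\bl\in\{a,\ldots,b\}^n$ is
$\eta(\bl)=\{(i,l)\in I : l\le l_i\}$.
\end{definition}

Weights are nonnegative and do not increase with $i$.  By convexity,
they do not decrease with $l$.  Summing over $l$ for each $i$ gives
\begin{align}
\mu(\eta(\bl))&=\sum_i p_i\varphi(l_i-a)-\varphi(0)\sum_i p_i,
\label{weight}\\
\rho(\eta(\bl))&=\sum_i\frac{D^{-a}-D^{-l_i}}{D-1}
 =\rhot+\frac{1-\kappa(\bl)}{D-1}.
\label{width}
\end{align}

\medskip
\noindent\textbf{$D$-ary Package-Merge Procedure, in list form}

Start with an empty list $P_b$.  For $l=b,b-1,\ldots,a+1$, perform two
steps.

\textit{Merge.}  Merge the nodes $(n,l),\ldots,(1,l)$ with $P_l$ by
weight, keeping the order within each and placing a node before a
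package of equal weight.  Call the result $Q_l$.

\textit{Package.}  Cut $Q_l$, from the front, into \emph{packages} of
$D$ consecutive entries, dropping an incomplete last one.  These
packages, in order, form $P_{l-1}$.

Finally, \textit{select} the first $m$ entries of $P_a$ and, whenever a
package is selected, select its $D$ constituents.  The output $N$ is
the set of selected nodes.
\medskip

We identify a package with the set of nodes inside it.  Every list is
sorted by weight, because sums of consecutive blocks of a sorted list
are sorted.  The entries of $P_l$ are disjoint, have width $D^{-l}$,
and contain only nodes deeper than $l$.  Also,
\begin{equation}
\mbox{the selected entries of each list form a prefix,}
\label{prefix}
\end{equation}
since a prefix of $P_{l-1}$ unpacks to a prefix of $Q_l$, which meets
$P_l$ in a prefix.

This is the recursive procedure of \cite{Baer07} for total width
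$\rhot$, with the same tie rules.  Indeed, because $\rhot$ is a
multiple of $D^{-a}$, that procedure only packages and discards until
$P_a$ is all that remains.  It then reads the base-$D$ digits of $m$,
lowest first.  For a digit $d$ it takes the first $d$ remaining items
and packages the others in order.  Altogether it takes the first $m$
entries of $P_a$.

The lists can equally be built from a subset $R\subseteq I$, by leaving
out the other nodes.  The main theorem needs only $R=I$.

\begin{lemma}
\label{bound}
Build the lists from $R\subseteq I$.  Let $a\le l\le b$, let $k\ge0$ be
an integer, and let $M\subseteq R$ be a set of nodes deeper than $l$
with $\rho(M)\ge kD^{-l}$.  Then $P_l$ has at least $k$ entries, and
the first $k$ have total weight at most $\mu(M)$.
\end{lemma}

\begin{IEEEproof}
Use downward induction on $l$.  For $l=b$, $M$ is empty and $k=0$.  For
$l<b$, let $X$ be the part of $M$ in level $l+1$, and let
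$j=\max(0,Dk-|X|)$.  Then $\rho(M\setminus X)\ge jD^{-l-1}$, so the
first $j$ entries of $P_{l+1}$ exist and weigh at most
$\mu(M\setminus X)$.  Together with $X$, they are at least $Dk$ entries
of $Q_{l+1}$, of total weight at most $\mu(M)$.  As $Q_{l+1}$ is sorted
and weights are nonnegative, its first $Dk$ entries weigh no more.
These make up the first $k$ entries of $P_l$.
\end{IEEEproof}

\section{Proof of the General Algorithm}
\label{general}

\begin{theorem}[Baer]
\label{main}
Let $p_1\ge\cdots\ge p_n\ge0$, let $\varphi$ be convex and
nondecreasing, and assume (\ref{padded}).  Then the output $N$ of
Package-Merge on $I$ with total width $\rhot$ exists and equals
$\eta(\bl^N)$ for a vector with $a\le l^N_1\le\cdots\le l^N_n\le b$ and
$\kappa(\bl^N)=1$.  Moreover,
\[
\mu(N)=\min_{\bl\ \mathrm{feasible}}\sum_i p_i\varphi(l_i-a)
-\varphi(0)\sum_i p_i ,
\]
so $\bl^N$ is optimal.
\end{theorem}

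\begin{IEEEproof}
\textit{No code is lighter.}  Every feasible $\bl$, for instance
$(b,\ldots,b)$, has $\rho(\eta(\bl))\ge mD^{-a}$ by (\ref{width}).  By
Lemma~\ref{bound}, $N$ exists and $\mu(N)\le\mu(\eta(\bl))$.

\textit{The output is a code.}  Suppose that $(i,l+1)\in N$ with $l>a$.
This node lies in a selected package $S$ of $P_l$, and
\[
\mu(i,l)\le\mu(i,l+1)\le\mu(S).
\]
So $(i,l)$ comes before $S$ in $Q_l$, and is selected by
(\ref{prefix}).  Hence $N=\eta(\bl^N)$ for some
$\bl^N\in\{a,\ldots,b\}^n$.  This vector is sorted, since $(i+1,l)$
comes before $(i,l)$ in $Q_l$.  Finally, $\rho(N)=\rhot$ gives
$\kappa(\bl^N)=1$ by (\ref{width}), and (\ref{weight}) gives the stated
formula.
\end{IEEEproof}

This completes the proof of the main theorem.  To illustrate it, take
$D=3$, $a=1$, $b=4$, $\varphi(\delta)=\delta^2$, and weights
$(40,30,14,6,6,2,2)$, an instance from \cite{BaerFull} rescaled to
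integers.  Here $m=2$.  With packages in brackets and selected entries
underlined, the lists are
\[
\begin{array}{ll}
Q_4: & 10,\,10,\,30,\,30,\,70,\,150,\,200\\
Q_3: & 6,\,6,\,18,\,18,\,42,\,[50],\,90,\,120,\,[250]\\
Q_2: & \underline{2,\,2,\,6,\,6,\,14,\,30},\,[30],\,40,\,[110],\,[460]\\
P_1: & \underline{[10],\,[50]},\,[180]
\end{array}
\]
and $\bl^N=(1,2,2,2,2,2,2)$.

\textit{Remark.}  The version in \cite{BaerFull} takes all node weights
positive and asserts that \emph{every} lightest set $M$ of width
$\rhot$ is the nodeset of a code.  This also follows from
Lemma~\ref{bound}.  If $(i,l+1)\in M$ and $(i,l)\in I\setminus M$,
replace the former by the latter, as in \cite{BaerFull}.  The weight
does not rise, and the width now exceeds $\rhot$ by a positive multiple
of the width of a narrowest node in the new set.  Deleting that node
leaves width at least $\rhot$ and weight below $\mu(M)\le\mu(N)$, which
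the lemma forbids.

We turn to height and space.  Both follow once $N$ is known to be a
\emph{unique} optimum, which a standard lexicographic perturbation
arranges.  For the analysis only, put
\[
\mue(i,l)\triangleq\mu(i,l)+\epsilon\,2^{nl-i},
\]
with $\epsilon>0$ so small that every strict inequality between weights
of sets survives.  The exponents are distinct, so distinct sets have
distinct $\mue$-weights.  Of two sets of equal $\mu$-weight, one that
reaches a deeper level than the other is $\mue$-heavier.

\begin{lemma}
\label{unique}
Build the lists from $R\subseteq I$.  If $P_l$ has at least $k$
entries, then the union of the first $k$ is the unique $\mue$-lightest
subset of $R$ that lies deeper than $l$ and has width at least
$kD^{-l}$.
\end{lemma}

\begin{IEEEproof}
The perturbation increases along $(n,l),\ldots,(1,l)$, and it is
smaller for these nodes than for any package of $P_l$.  It thus agrees
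with the tie rules, so merging and packaging keep every list sorted by
$\mue$.  The proof of Lemma~\ref{bound} therefore applies to $\mue$,
under which no two sets tie.
\end{IEEEproof}

To save space we split at a middle level and recompute, as in
\cite{LaHi,Baer07}.  The quantity we track is the one used by Golin and
Zhang~\cite{GoZh}, the number of internal vertices of the code tree at
or below a given depth.  Here it is simply a count of selected
packages.  It lets each package carry one integer besides its weight,
where \cite{Baer07} keeps three further attributes.

\begin{theorem}[Baer]
\label{space}
Under the hypotheses of Theorem~\ref{main}, $\bl^N$ has least height
among all optimal vectors.  If arithmetic, comparisons, and evaluations
of $\varphi$ take constant time and each number takes constant space,
then $\bl^N$ can be computed in $O(n(b-a))$ time and $O(n)$ space.
\end{theorem}

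\begin{IEEEproof}
The nodeset of an optimal vector of smaller height would have width at
least $\rhot$, the same $\mu$-weight as $N$, and smaller $\mue$-weight.
This contradicts Lemma~\ref{unique}.

Let $m_l$ be the number of selected entries of $P_l$.  Let $x_l$ be the
number of nodes of $N$ in level $l$; these are the first $x_l$ in the
order $(n,l),\ldots,(1,l)$.  Then $m_a=m$, $m_b=0$, and
\begin{equation}
x_l=Dm_{l-1}-m_l ,
\label{count}
\end{equation}
so that $m_l=x_{l+1}/D+x_{l+2}/D^2+\cdots$, with $x_l=0$ for $l>b$.
The $x_l$ are nonincreasing by Theorem~\ref{main}, so the integers
$m_l$ decrease strictly until they reach zero.  In particular
$m_{b'}=0$ for $b'=\min(b,a+m)$.  It suffices to find
$m_a,\ldots,m_{b'}$, from which (\ref{count}) gives $\bl^N$ in $O(n)$
time.

\textit{One pass.}  Suppose that $m_s=v$ and $m_t=u$ are known and that
$s<c<t$.  We show how to find $m_c$.  For $s<l\le t$ we have
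$u\le m_l\le m_{l-1}\le v$, and so $(D-1)u\le x_l\le Dv-u$.  Form $R$
by taking, in each of these levels, the nodes in positions $(D-1)u+1$
through $\min(n,Dv-u)$ of the order above.  In level $l$, the set
$N\cap R$ has
\[
x_l-(D-1)u=D(m_{l-1}-u)-(m_l-u)
\]
nodes.  By telescoping, its nodes deeper than $l$ have total width
$(m_l-u)D^{-l}$, for each $s\le l\le t$.

Build new lists from $R$, from level $t$ up to $P_s$, and select the
first $v-u$ entries of this $P_s$.  They exist by Lemma~\ref{bound},
and their union $N'$ has the same width as $N\cap R$.  If
$N'\ne N\cap R$, then $N'$ is strictly $\mue$-lighter by
Lemma~\ref{unique}.  The set $(N\setminus R)\cup N'$ then contradicts
the same lemma for $I$.  Hence $N'=N\cap R$, and the width formula
shows that exactly $m_c-u$ entries of the new $P_c$ are selected.

To count them, tag each entry of $P_c$ with $1$ and each node with $0$,
and add tags when packaging.  Then $m_c-u$ is the total tag of the
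first $v-u$ entries of $P_s$.  Only the weights and tags of the current
lists need be stored.  Each level of $R$ has $w\le\min(n,D(v-u))$
nodes, and no list is longer than $2w$, since $w+2w/D\le2w$.  The pass
therefore takes $O(n)$ space and $O((1+D(v-u))(t-s))$ time.

\textit{Recursion.}  Begin with $(s,t)=(a,b')$.  Whenever $t-s\ge2$,
find $m_c$ for $c=\lfloor(s+t)/2\rfloor$ and recurse on $(s,c)$ and
$(c,t)$, reusing the list space.  At recursion depth $d$ there are at
most $m$ passes.  Each has $t-s\le2(b-a)/2^d$, and their values of
$v-u$ sum to at most $m$.  Since $Dm\le2n$, this depth costs
$O(n(b-a)/2^d)$ time, and the sum over $d$ is $O(n(b-a))$.
\end{IEEEproof}

\section{Fringe-limited Prefix Coding}
\label{fringe}

The \emph{fringe} of a code is $\max_i l_i-\min_i l_i$.  Baer's
application~\cite{Baer07} to codes of fringe at most $d\ge1$ carries
over unchanged.  Let $n\ge2$ be the number of actual inputs, and let
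the penalty be $\sum_i p_i f(l_i)$ with $f$ convex and nondecreasing.
Put $k=\lceil\log_D n\rceil$.  Every code has height at least $k$, and
a code whose words are all longer than $k$ is no better than
$(k,\ldots,k)$.  Some optimal code of fringe at most $d$ therefore has
height $j$ with $k\le j\le k+d$.  Solving the bounded-length problem on
$[\max(0,j-d),j]$ for each such $j$, and retaining the best answer,
finds an optimal code.  For sorted weights and the cost model of
Theorem~\ref{space}, this takes $O(nd^2)$ time and $O(n)$ space.

\end{document}
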